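# A Short Proof of the Learning Bound for Moment-Based Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zellinger's thesis bounds the target risk of a classifier by its training error and the difference of finitely many sample moments. It assumes that the source and target densities are smooth and have nearly maximal entropy. We give a short proof based on one observation: the mean of the two densities can be reweighted explicitly to have the moments of either one, at a quadratic cost in entropy. The proof needs no exponential families, no existence theorem for maximum entropy densities and no approximation of log-densities. It gives the full theorem with smaller constants, and it shows that the assumptions on derivatives can be dropped.

## 1 Motivation and General Idea

Many domain adaptation algorithms align a few moments of a source density $p$ and a target density $q$. Zellinger [13, Section 3.5] gives conditions under which such an alignment guarantees a small target risk; see also Zellinger, Moser and Saminger-Platz [14]. The central condition is that each density has entropy within $\epsilon$ of the largest value its moments allow. The difficulty is to turn this condition into a bound on $\|p-q\|_{L^1}$.

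The proof in [13] connects $p$ to $q$ through four maximum entropy densities, two for the true moments and two for the sample moments. It has to show that these densities exist and that their logarithms are bounded. This is the purpose of the smoothness assumptions and of most of the computations.

We use the entropy condition directly. It says that *every* density with the moments of $p$ has entropy at most $h(p)+\epsilon$, so we may choose a convenient one. In one dimension, put $a=(p+q)/2$. There is an explicit polynomial $g$ such that $a(1+g)$ has the moments of $p$ and $a(1-g)$ has those of $q$. If $|g|\le1$, both are densities. When their entropies are added, the terms linear in $g$ cancel, and we get

$$2h(a)-h(p)-h(q)\le 2\epsilon+2\int g^2a .$$

By Pinsker's inequality, the left-hand side is at least $\frac14\|p-q\|_{L^1}^2$. In higher dimensions we take products.

Section 2 discusses earlier work and Section 3 states the theorem to be proved. Sections 4 and 5 state our results, Section 6 contains all proofs, and Section 7 concludes.

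## 2 Related Work

The closest work is [13, 14], and we know of no other proof of the theorem. That proof combines three sources:

- Tagliani's use of entropy differences to bound $L^1$-distances [10];
- the existence and stability results of Barron and Sheu for exponential families [1];
- the polynomial approximation estimates of Cox [4].

Three inductions on the number of moments then give the constant. We use none of the lemmas of [13, 14] and no result of [1, 4, 10].

Several of our ingredients have a history. The quantity $h(a)-\frac12h(p)-\frac12h(q)$ is the Jensen–Shannon divergence of Lin [8]. Comparing two near-optimizers with their midpoint and applying Pinsker's inequality is Csiszár's argument for the existence of information projections [5]. It covers the case of exactly equal moments. Linear reweighting to reach prescribed moments is known in survey sampling as calibration [6], and polynomial corrections of densities are used for moment matching in [7]. As in [1], we bound the supremum of a polynomial by its $L^2$-norm and compute sampling errors in a basis adapted to the density.

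The step from $L^1$-distance to risk is due to Ben-David et al. [2]. The uniform bound on the source risk is the symmetrization argument of Vapnik and Chervonenkis [12]. We include both with their constants.

Our contribution is the symmetric reweighting of the midpoint (Lemma 2), together with a case distinction that handles the samples without a union bound over the coordinates (Subsection 6.4).

## 3 Problem Formulation

All densities are probability densities on $[0,1]^d$ or $[0,1]$, and $p_i$ denotes the $i$-th marginal of $p$. Fix $m\ge2$. Let $\boldsymbol\phi=(\phi_1,\dots,\phi_{md})^{\mathrm T}$ be such that $1,\phi_1,\dots,\phi_{md}$ is an orthonormal basis, in $L^2([0,1]^d)$, of

$$V=\mathrm{Span}\big(\mathbb R_m[x_1]\cup\dots\cup\mathbb R_m[x_d]\big).$$

Here $\mathbb R_m[x]$ is the space of polynomials of degree at most $m$. Write

$$\boldsymbol\mu_p=\int\boldsymbol\phi\,p,\qquad h(p)=-\int p\log p,\qquad h_{\boldsymbol\phi}(p)=\sup\{h(r): r\text{ a density with }\boldsymbol\mu_r=\boldsymbol\mu_p\}.$$

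For $\epsilon\ge0$, the class $\mathcal H_{m,\epsilon}$ of [13] consists of the densities $p$ satisfying

- **(A1)** $h_{\boldsymbol\phi}(p)-h(p)\le\epsilon$;
- **(A2)** $\|\log p\|_\infty\le(3m-6)/2$;
- **(A3)** $\log p_i$ lies in the Sobolev space $W_2^m$ for all $i$;
- **(A4)** $\|\partial_{x_i}^m\log p_i\|_{L^2}\le5^{m-4}$ for all $i$.

Let $X_p$ and $X_q$ be i.i.d. samples of size $k$ from $p$ and $q$. They need not be independent of each other. Their sample moments are $\widehat{\boldsymbol\mu}_p=\frac1k\sum_{\mathbf x\in X_p}\boldsymbol\phi(\mathbf x)$ and, likewise, $\widehat{\boldsymbol\mu}_q$.

Let $l_p,l_q:[0,1]^d\to[0,1]$ be measurable labeling functions. Let $\mathcal F$ be a class of measurable $\{0,1\}$-valued classifiers with finite VC-dimension $v$. As usual, suprema over $\mathcal F$ are taken to be measurable. Put

$$R_p(f)=\int|f-l_p|\,p,\qquad R_q(f)=\int|f-l_q|\,q,\qquad \widehat R_p(f)=\frac1k\sum_{\mathbf x\in X_p}|f(\mathbf x)-l_p(\mathbf x)|,$$

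and, for $\delta\in(0,1)$,

$$\lambda^*=\inf_{f'\in\mathcal F}\big(R_p(f')+R_q(f')\big),\qquad \Gamma=\sqrt{\frac4k\Big(v\log\frac{2ek}{v}+\log\frac4\delta\Big)}.$$

We assume $1\le v\le2k$. The VC bound invoked in [13] assumes $v\le k$, and some restriction is needed because the radicand is negative for large $v$. Remark 1 treats a fixed classifier without any restriction on $v$.

The statement to be proved is the following.

**Theorem A** ([13, Section 3.5]). *Let $p,q\in\mathcal H_{m,\epsilon}$, $\delta\in(0,1)$ and $C=2e^{(3m-1)/2}$. With probability at least $1-\delta$ the following holds. If*

$$k\ge 4C^2(m+1)^2m\,\delta^{-1}\quad\text{and}\quad\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_1\le\frac1{2(m+1)eC},$$

*then all $f\in\mathcal F$ satisfy*

$$R_q(f)\le\widehat R_p(f)+\Gamma+\lambda^*+\sqrt{2eC}\,\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_1+\sqrt{8C}\sqrt{\frac{dm}{k\delta}}+\sqrt{8\epsilon}.\tag{1}$$

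## 4 Approach by Reweighting the Mean Density

From now on we assume only the following.

> **(B)** The densities $p$ and $q$ are bounded and satisfy (A1). The marginals $a_i$ of $a=(p+q)/2$ satisfy $a_i\ge1/B$ almost everywhere, for some constant $B\ge1$.

Boundedness only serves to make all entropies finite. By (A1) and (A2), any $p,q\in\mathcal H_{m,\epsilon}$ satisfy (B) with $B=e^{(3m-6)/2}$. We abbreviate

$$K=(m+1)\sqrt B .$$

### 4.1 Moments Adapted to the Mean Density

For each $i$, choose $\boldsymbol\psi_i=(\psi_{i1},\dots,\psi_{im})^{\mathrm T}$ such that $1,\psi_{i1},\dots,\psi_{im}$ is a basis of $\mathbb R_m[x]$ that is orthonormal with respect to the density $a_i$. In this basis, the true and sampled moment differences are

$$\Delta_i=\int_0^1\boldsymbol\psi_i\,(p_i-q_i),\qquad \widehat\Delta_i=\frac1k\sum_{\mathbf x\in X_p}\boldsymbol\psi_i(x_i)-\frac1k\sum_{\mathbf x\in X_q}\boldsymbol\psi_i(x_i).$$

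Let $\Delta,\widehat\Delta\in\mathbb R^{md}$ be their concatenations over $i$. The change of basis costs at most a factor $\sqrt B$.

**Lemma 1.** *We have $\|\boldsymbol\psi_i(x)\|_2\le K$ for all $i$ and all $x\in[0,1]$. Moreover,*

$$\|\Delta\|_2\le\sqrt B\,\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2\quad\text{and}\quad\|\widehat\Delta\|_2\le\sqrt B\,\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_2 .$$

### 4.2 From Moments to the $L^1$-Distance

The next lemma is the core of the argument.

**Lemma 2.** *If $\|\Delta_i\|_2\le2/K$ for every $i$, then*

$$\|p-q\|_{L^1}^2\le2\|\Delta\|_2^2+8\epsilon .$$

The two lemmas immediately give the following sharper form of the $L^1$-bound in [13, Subsection 3.4.3].

**Theorem 1.** *Under* (B),

$$\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2\le\frac2{(m+1)B}\quad\Longrightarrow\quad\|p-q\|_{L^1}^2\le2B\,\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2^2+8\epsilon .$$

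## 5 A Learning Bound Without Smoothness

**Theorem 2.** *Assume* (B), *let $\delta\in(0,1)$ and let $k\ge4B(m+1)^2m\,\delta^{-1}$. With probability at least $1-\delta$ the following holds. If*

$$\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_2\le\frac1{(m+1)B},\tag{2}$$

*then all $f\in\mathcal F$ satisfy*

$$R_q(f)\le\widehat R_p(f)+\Gamma+\lambda^*+\sqrt{\frac B2}\,\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_2+2\sqrt{\frac{dm}{k\delta}}+\sqrt{2\epsilon}.\tag{3}$$

**Theorem 2 implies Theorem A.** Take $B=e^{(3m-6)/2}$, so that $1\le B\le C\le C^2$. Since $\|\cdot\|_2\le\|\cdot\|_1$, the two conditions of Theorem A imply the two conditions of Theorem 2. Each term on the right of (3) is at most the corresponding term of (1).

The terms $\Gamma$ and $\lambda^*$ come from the following classical estimate, in which moments play no role.

**Lemma 3** (after [2, 12]). *With probability at least $1-\delta/2$, all $f\in\mathcal F$ satisfy*

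$$R_q(f)\le\widehat R_p(f)+\Gamma+\lambda^*+\tfrac12\|p-q\|_{L^1}.$$

## 6 Proofs

Besides the inequalities of Markov and Chebyshev, we use five textbook facts. The last two are needed only for Lemma 3.

- **(F1)** Pinsker's inequality [3]: $\int r\log(r/s)\ge\frac12\|r-s\|_{L^1}^2$ for densities $r,s$.
- **(F2)** Subadditivity of entropy [3]: $h(r)\le\sum_ih(r_i)$ for a bounded density $r$ on $[0,1]^d$, with equality if $r$ is a product density.
- **(F3)** The orthonormal Legendre polynomials $\eta_0=1,\eta_1,\eta_2,\dots$ on $[0,1]$ satisfy $|\eta_j|\le\sqrt{2j+1}$ there [11].
- **(F4)** Sauer's lemma [9]: on $n\ge v\ge1$ points, $\mathcal F$ induces at most $(en/v)^v$ labelings.
- **(F5)** Hoeffding's inequality [9]: for independent uniform signs $\sigma_t$, numbers $c_t\in[-1,1]$ and $u>0$, we have $\Pr\big(\frac1k\sum_{t=1}^k\sigma_tc_t>u\big)\le e^{-ku^2/2}$.

### 6.1 Change of Basis

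**Proof of Lemma 1.** Let $\boldsymbol\eta=(\eta_0,\dots,\eta_m)^{\mathrm T}$ and write $\boldsymbol\psi_i=M_i\boldsymbol\eta$ with $M_i\in\mathbb R^{m\times(m+1)}$. For $\mathbf w\in\mathbb R^m$, the two orthonormality relations give

$$\|M_i^{\mathrm T}\mathbf w\|_2^2=\int_0^1\langle\mathbf w,\boldsymbol\psi_i\rangle^2\le B\int_0^1\langle\mathbf w,\boldsymbol\psi_i\rangle^2a_i=B\|\mathbf w\|_2^2 .$$

Hence $M_i$ has operator norm at most $\sqrt B$. By (F3), $\|\boldsymbol\eta(x)\|_2^2\le\sum_{j=0}^m(2j+1)=(m+1)^2$, which proves the first claim.

Next, $\Delta_i=M_i\int\boldsymbol\eta\,(p_i-q_i)$ and $\int\eta_0\,(p_i-q_i)=0$. Therefore

$$\|\Delta\|_2^2\le B\sum_{i=1}^d\sum_{j=1}^m\Big(\int\eta_j\,(p_i-q_i)\Big)^2=B\,\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_2^2 .$$

The equality holds because the functions $\eta_j(x_i)$, with $1\le j\le m$ and $1\le i\le d$, and the entries of $\boldsymbol\phi$ are two orthonormal bases of the same space, namely the orthogonal complement of the constants in $V$. The same computation with sample means in place of integrals bounds $\widehat\Delta$. ∎

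### 6.2 Reweighting the Mean Density

**Proof of Lemma 2.** Define

$$g_i=\tfrac12\langle\Delta_i,\boldsymbol\psi_i\rangle,\qquad r_i^\pm=a_i\,(1\pm g_i).$$

By the hypothesis and Lemma 1, $|g_i|\le1$. By orthonormality,

$$\int g_ia_i=0,\qquad\int g_i^2a_i=\tfrac14\|\Delta_i\|_2^2,\qquad\int\boldsymbol\psi_i\,r_i^\pm=\pm\tfrac12\Delta_i .$$

In particular, $r_i^+$ and $r_i^-$ are bounded densities.

Since $\int\boldsymbol\psi_i(p_i+q_i)=2\int\boldsymbol\psi_ia_i=0$, we also have $\int\boldsymbol\psi_ip_i=\frac12\Delta_i$ and $\int\boldsymbol\psi_iq_i=-\frac12\Delta_i$. The functions $\psi_{ij}(x_i)$ and $1$ span $V$. So the product density $\prod_ir_i^+(x_i)$ has moment vector $\boldsymbol\mu_p$, and $\prod_ir_i^-(x_i)$ has moment vector $\boldsymbol\mu_q$. Now (A1) and the equality case of (F2) yield

$$h(p)+h(q)+2\epsilon\ge\sum_{i=1}^d\big(h(r_i^+)+h(r_i^-)\big).\tag{4}$$

For $t\ge-1$ we have $(1+t)\log(1+t)\le t+t^2$, with $0\log0=0$. Applying this to $t=\pm g_i$ gives

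$$\begin{aligned}h(r_i^+)+h(r_i^-)&=2h(a_i)-\int\big[(1+g_i)\log(1+g_i)+(1-g_i)\log(1-g_i)\big]a_i\\&\ge2h(a_i)-2\int g_i^2a_i\;=\;2h(a_i)-\tfrac12\|\Delta_i\|_2^2 .\end{aligned}$$

Insert this into (4), use $\sum_ih(a_i)\ge h(a)$ from (F2), and then apply (F1):

$$2\epsilon+\tfrac12\|\Delta\|_2^2\ge2h(a)-h(p)-h(q)=\int p\log\frac pa+\int q\log\frac qa\ge\tfrac14\|p-q\|_{L^1}^2 .$$

The last step uses $\|p-a\|_{L^1}=\|q-a\|_{L^1}=\frac12\|p-q\|_{L^1}$. ∎

### 6.3 The Classical Risk Bound

**Proof of Lemma 3.** Let $f,f'\in\mathcal F$. Since $0\le|f-f'|\le1$, we have $\int|f-f'|(q-p)\le\int(q-p)_+=\frac12\|p-q\|_{L^1}$. With two triangle inequalities, this gives

$$R_q(f)\le R_q(f')+\int|f-f'|\,q\le R_q(f')+R_p(f')+R_p(f)+\tfrac12\|p-q\|_{L^1}.$$

Taking the infimum over $f'$, we obtain

$$R_q(f)\le R_p(f)+\lambda^*+\tfrac12\|p-q\|_{L^1}.\tag{5}$$

It remains to show that the event $S=\{\exists f:R_p(f)-\widehat R_p(f)>\Gamma\}$ has probability at most $\delta/2$. Put $A=k\Gamma^2/4$, and note that $A\ge1+\log4>2$. Let $\widehat R_p'$ be the empirical risk on an independent copy of $X_p$.

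The loss has variance at most $1/4$. For each fixed $f$, Chebyshev's inequality therefore gives $\Pr\big(\widehat R_p'(f)<R_p(f)-\Gamma/4\big)\le1/A\le1/2$. Applying this, conditionally on $X_p$, to an $f$ that witnesses $S$, we get

$$\Pr(S)\le2\Pr\big(\exists f:\widehat R_p'(f)-\widehat R_p(f)>\tfrac34\Gamma\big).$$

Exchange the $t$-th points of the two source samples with probability $1/2$, independently for each $t$. This preserves their joint law. Given the $2k$ points, there are at most $(2ek/v)^v$ loss vectors by (F4), and (F5) applies to each of them with $u=\frac34\Gamma$. Hence

$$\Pr(S)\le2(2ek/v)^ve^{-9A/8}\le2(2ek/v)^ve^{-A}=\delta/2 .\qquad∎$$

### 6.4 The Learning Bound

**Proof of Theorem 2.** The vector $\widehat\Delta_i-\Delta_i$ is a difference of two centered sample means. Using $\|\mathbf y-\mathbf z\|_2^2\le2\|\mathbf y\|_2^2+2\|\mathbf z\|_2^2$ and bounding variances by second moments, we get

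$$\mathrm E\,\|\widehat\Delta_i-\Delta_i\|_2^2\le\frac2k\int\|\boldsymbol\psi_i\|_2^2\,(p_i+q_i)=\frac4k\int\|\boldsymbol\psi_i\|_2^2\,a_i=\frac{4m}k.\tag{6}$$

We distinguish two cases. Which one occurs depends on $p$ and $q$ only, not on the samples.

*Case 1: $\|\Delta_i\|_2>2/K$ for some $i$.* Fix one such $i$. If (2) holds, then $\|\widehat\Delta_i\|_2\le1/K$ by Lemma 1, and so $\|\widehat\Delta_i-\Delta_i\|_2>1/K$. By (6) and Markov's inequality, this has probability at most $4mK^2/k\le\delta$. Thus, with probability at least $1-\delta$, condition (2) fails and the asserted implication is true.

*Case 2: $\|\Delta_i\|_2\le2/K$ for all $i$.* Sum (6) over $i$ and apply Markov's inequality. With probability at least $1-\delta/2$,

$$\|\widehat\Delta-\Delta\|_2^2\le\frac{8dm}{k\delta}.$$

On this event, Lemma 2, the triangle inequality and Lemma 1 give

$$\tfrac12\|p-q\|_{L^1}\le\frac{\|\Delta\|_2}{\sqrt2}+\sqrt{2\epsilon}\le\sqrt{\frac B2}\,\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_2+2\sqrt{\frac{dm}{k\delta}}+\sqrt{2\epsilon}.$$

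With probability at least $1-\delta$, this event and the event of Lemma 3 both occur. Then (3) holds for all $f\in\mathcal F$. ∎

**Remark 1.** The wording in [13] can also be read as fixing $f$ before the samples are drawn. In that reading no condition on $v$ is needed. Chebyshev's inequality gives $R_p(f)\le\widehat R_p(f)+(2k\delta)^{-1/2}$ with probability at least $1-\delta/2$. Together with (5), this replaces Lemma 3 in the proof above. Since $2+2^{-1/2}\le\sqrt{8C}$, inequality (1) then holds even with $\Gamma$ deleted.

## 7 Discussion

The part of Theorem A that concerns moments reduces to a change of basis, one entropy comparison and one variance computation. Assumptions (A3) and (A4) are never used, and (A2) enters the constants only through a lower bound on the marginals of $(p+q)/2$. The exponentially large factor $\sqrt{8C}$ in the sampling term becomes $2$.

The proof also accounts for every failure probability. In [13], an estimate of confidence $1-\delta$ is applied in each coordinate and combined with the VC bound, without adding up the exceptional probabilities. A union bound at that point would make the condition on $k$ depend on $d$. The case distinction of Subsection 6.4 avoids this, because Case 1 inspects a single coordinate that is fixed in advance.

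For a numerical comparison, take the example of [13, Subsection 4.4.1]. There $m=5$, $\delta=0.2$, and both log-densities are bounded by $5$ in absolute value, so Theorem 2 applies with $B=e^5$.

| | [13] | Theorem 2 |
|---|---|---|
| Sufficient sample size | $6.3\cdot10^9$ | $5.4\cdot10^5$ |
| Admissible moment difference | $2.3\cdot10^{-5}$ in $\ell^1$ | $1.1\cdot10^{-3}$ in $\ell^2$ |
| Factor of the moment difference | $84.6$ | $8.7$ |
| Factor of $\sqrt{d/k}$ | $513$ | $10$ |
| Entropy term | $\sqrt{8\epsilon}$ | $\sqrt{2\epsilon}$ |

Finally, the constant $8$ in Theorem 1 is optimal. For $d=2$ and $0<t<1$, let $s(\mathbf x)=\mathrm{sign}(x_1-\frac12)\,\mathrm{sign}(x_2-\frac12)$, $p=1+ts$ and $q=1-ts$. All marginals are uniform, so $\boldsymbol\mu_p=\boldsymbol\mu_q$ and (A1) holds with $\epsilon=-h(p)=t^2/2+O(t^4)$. Since $\|p-q\|_{L^1}=2t$, the ratio $\|p-q\|_{L^1}^2/\epsilon$ tends to $8$ as $t\to0$.
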